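\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\bt}{{\bm\theta}}
\newcommand{\bx}{{\bm x}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Dx}{\Delta_{\bx}}
\newcommand{\Dt}{\Delta_{\bt}}
\newcommand{\Gt}{\nabla_{\bt}}
\newcommand{\rd}{\mathrm{d}}

\begin{document}

\title{A Short Proof of the Unified Frequency Principle\\
for Quantum and Classical Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classical and quantum neural networks tend to fit the smooth part of a target
first. Lu, Zhang, Li, Wei, Deng and Liu express this frequency principle
(F-principle) as a theorem: along a gradient flow, frequencies above $\lambda$
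account for a fraction at most $\beta\lambda^{-m}$ of the rate of loss
decrease. Here, we derive this bound from one application of the
Cauchy--Schwarz inequality to the projected error, with no
frequency-by-frequency estimates and no second parameter derivatives. The proof
applies when the energy hypothesis holds with the same constants at every
order. It also applies when the hypothesis holds at a single order, in the form
that the original argument uses. That argument identifies this form with the
printed one through an incorrect identity, and we show that with the printed
form at a single order the theorem is false: for models with $k$ continuous
parameter derivatives, the optimal exponent is then $m-m/(2k)$. For quantum
neural networks, and for smooth classical networks on closed manifolds, we
obtain the exponent $m$ with no energy hypothesis.
\end{abstract}

\maketitle

\section{Introduction}

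Deep neural networks (DNNs) trained by gradient descent usually capture the
coarse shape of a target before its fine detail. This tendency is known as
spectral bias or the frequency principle
(F-principle)~\cite{rahaman,xu}. Quantum neural networks (QNNs) invite the same
analysis, since the output of a parameterized circuit is a finite Fourier
series in the encoded data~\cite{schuld}. Their learning speed also depends on
frequency~\cite{duffy}.

Several rigorous forms of the principle are available. Luo, Ma, Xu and
Zhang~\cite{luo} proved that, for DNNs on Euclidean space, the high-frequency
share of the loss derivative decays like a power of the cutoff. Lu \emph{et
al.}~\cite{lu} stated such a bound for an arbitrary positive self-adjoint
operator on a Riemannian manifold, so that classical and quantum data are
covered together. Both arguments differentiate the spectral density of the loss
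at each frequency, and then estimate a weighted integral of its absolute value.
A short argument of Ramasinghe \emph{et al.}~\cite{ramasinghe} applies to very
general models but gives no rate, while Wang and Gu~\cite{wang} obtain rates
for the movement of individual modes in linear models. Is the
frequency-by-frequency analysis needed for the general power law?

In this work, we show that it is not. The high-frequency loss is the squared
norm of a single vector, the projected error, and the projection does not
depend on time. Differentiating this norm and applying Cauchy--Schwarz gives
the main estimate of Ref.~\cite{lu} in one line. The decomposition of the
gradient into frequencies and the weighted integrability estimate, which make
up most of the earlier proofs, are no longer required. Two ingredients have
direct precedents. The sharing of smoothness between the error and its Jacobian
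comes from Lemma~2(c) of Ref.~\cite{luo}, which is the closest earlier work.
The analogous product bound for one Fourier mode appears in the proof of
Theorem~1 of Ref.~\cite{duffy}.

\textit{Energy hypothesis}\textemdash The hypothesis of Ref.~\cite{lu} has
three readings, which come from its formal statement, its proof and its main
text. We prove the theorem, with its exponent and its uniformity in time, under
the first two. Under the third it is false, even on the circle, and we
determine the best exponent that remains valid.

Section~\ref{sec:unified} describes the theorem, the idea of the proof and the
applications. Section~\ref{sec:optimal} treats the third reading, and
Section~\ref{sec:conclusion} concludes. The complete proof of the main theorem
is in Supp.~\ref{supp:main} and depends on nothing that follows it. The results
of Ref.~\cite{lu} on noise damping and classical simulation are not used or
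reconsidered.

\section{Results}

We first fix notation and state the F-principle. We then show what is lost if
its hypothesis is weakened.

\subsection{Unified Frequency Principle}\label{sec:unified}

\subsubsection{Frequency Principle}

Let $\cM$ be a Riemannian manifold, and let $\Dx\ge0$ be a self-adjoint
operator on $L^2(\cM)$ with spectral projector $E_\lambda$ onto $[0,\lambda]$.
For a model $f_\bt$ with $\bt\in\mathbb R^N$ and a target $y$, write
$g_\bt=f_\bt-y$. The loss, its low-frequency part and the training dynamics are
\begin{equation}\label{eq:setup}
\cL(\bt)=\|g_\bt\|^2,\qquad
\cL_\lambda(\bt)=\|E_\lambda g_\bt\|^2,\qquad
\dot\bt(t)=-\Gt\cL(\bt(t)),\quad 0\le t\le T.
\end{equation}
The low-frequency share of the loss decrease is
\[
R_\lambda(t)=\frac{\rd\cL_\lambda(\bt(t))/\rd t}{\rd\cL(\bt(t))/\rd t}.
\]
We say that the F-principle holds with exponent $m$ if, for some $\beta>0$,
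\begin{equation}\label{eq:F}
|1-R_\lambda(t)|\le\beta\lambda^{-m}
\quad\text{and}\quad
|R_\lambda(t)|\ge1-\beta\lambda^{-m}
\qquad\text{for all }t\in[0,T],\ \lambda>0.
\end{equation}
This is the conclusion of Theorem~1 of Ref.~\cite{lu}. The second inequality
follows from the first.

\subsubsection{Unified Theorem}

Besides regularity conditions and a nonzero gradient at time $T$,
Ref.~\cite{lu} assumes two energy bounds along the trajectory:
\begin{equation}\label{eq:energy}
|\langle\Dx^m g_\bt,g_\bt\rangle|\le C_1,\qquad
|\langle\Dx^m\Dt g_\bt,g_\bt\rangle|\le C_2,
\end{equation}
where $\Dt$ is the Laplacian in the parameters. The three readings are as
follows.

\begin{itemize}
\item[(a)] \emph{Every order.} The formal assumption asks for $C_1$ and $C_2$
independent of $m$. Read at face value, Eq.~\eqref{eq:energy} holds for every
positive integer $m$ with the same constants. This is restrictive, since it
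confines the error to frequencies in $[0,1]$.

\item[(b)] \emph{One order, as used.} The order $m$ is fixed, and the second
energy is $\|\Dx^{m/2}\Gt g_\bt\|^2$. This is the quantity that the proof in
Ref.~\cite{lu} bounds by $C_2$.

\item[(c)] \emph{One order, as printed.} The order $m$ is fixed, as in the main
text of Ref.~\cite{lu}, and Eq.~\eqref{eq:energy} is taken literally.
\end{itemize}

The original proof treats (b) and (c) as the same. Frequency by frequency, it
equates $\|\Dx^{m/2}\Gt g_\bt\|^2$ with $\langle\Dx^m\Dt g_\bt,g_\bt\rangle$.
This would be an integration by parts in $\bt$, but $\bt$ is not integrated
over. For $g_\theta(x)=\theta\cos x$ on the circle with $\Dx=-\partial_x^2$,
the two quantities are $\pi$ and $0$.

\begin{theorem}[Informal]\label{thm:informal}
Under the regularity conditions of Ref.~\cite{lu}, the F-principle holds with
exponent $m$ in readings (a) and (b). More generally, it holds whenever
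$\|\Dx^r g_\bt\|\,\|\Dx^s\Gt g_\bt\|$ is bounded along the trajectory for some
$r,s\ge0$ with $r+s=m$.
\end{theorem}

To see why, put $Q=I-E_\lambda$. Then $\cL-\cL_\lambda=\|Qg_\bt\|^2$, and
differentiation gives
\[
|1-R_\lambda|\le\frac{2\,\|Qg_\bt\|\,\|Q\Gt g_\bt\|}{|\Gt\cL|}.
\]
The factors in the numerator are $O(\lambda^{-r})$ and $O(\lambda^{-s})$, and
the denominator is bounded below. Supp.~\ref{supp:main} gives the precise
statement and the proof.

\subsubsection{Classical Neural Networks}

Take a DNN with smooth activations on a closed manifold, and let $\Dx$ be the
Laplace--Beltrami operator. The Jacobian $\Gt g_\bt=\Gt f_\bt$ is smooth and
does not involve the target. The choice $(r,s)=(0,m)$ therefore gives the
F-principle with every exponent, for every square-integrable target
(Supp.~\ref{supp:networks}).

\subsubsection{Quantum Neural Networks}

The outputs of a QNN lie in a fixed finite-dimensional space of functions, for
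classical and for quantum inputs. A linear operator is bounded on any
finite-dimensional subspace of its domain. The choice $(r,s)=(m,0)$ therefore
gives the F-principle for an arbitrary $\Dx$, without either energy bound
(Supp.~\ref{supp:networks}). For QNNs, the theorem of Ref.~\cite{lu} is thus
correct in all three readings.

\subsection{Optimal Rate under Energy Bounds of a Single Order}
\label{sec:optimal}

In reading (c), our proof still gives the rate $\lambda^{-m}$ at each fixed
time. The constant, however, need not be bounded in time.

\begin{theorem}[Informal]\label{thm:informal2}
In reading (c), the optimal exponent of the F-principle for models with $k\ge2$
continuous parameter derivatives is $m-m/(2k)$. The exponent $m$ can fail even
when the parameter dependence is infinitely differentiable.
\end{theorem}

The positive part follows by interpolation in time, using an inequality of
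Landau--Kolmogorov type~\cite{landau,gorny}. The counterexample uses a second
parameter that never moves during training. Curvature in that parameter cancels
$\Dt g_\bt$ along the trajectory, so the second bound in Eq.~\eqref{eq:energy}
carries no information. Both parts are proved in Supp.~\ref{supp:optimal}.

\section{Conclusion and Outlook}\label{sec:conclusion}

The unified F-principle follows from differentiating the squared norm of the
projected error. Its exponent is the sum of the smoothness orders of the error
and of the Jacobian. A bound involving the parameter Laplacian cannot replace
the smoothness of the Jacobian.

As in Refs.~\cite{luo,lu}, the constant $\beta$ is inversely proportional to
the smallest gradient met during training. For a large circuit, the estimate
may therefore become informative only above the bandwidth of the model. It
would be useful to identify circuit families for which it applies well below
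that bandwidth.

\clearpage
\appendix
\section*{Supplementary Material}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\appendixname}{Supplementary Material}

\section{Rigorous Statement for Theorem 1}\label{supp:main}

Functions take values in $\mathbb R$ or in a Euclidean space, and $\|\cdot\|$
is the norm of $L^2(\cM)$. For an operator $B$ we write
$\|B\Gt g\|^2=\sum_{i=1}^N\|B\partial_{\theta_i}g\|^2$. Reference~\cite{lu}
takes two parameter derivatives and differentiates under the inner product
without naming a function class. We use the convention that $\bt\mapsto g_\bt$
is a $C^1$ map into $L^2(\cM)$.

Since $\mathbf 1_{\{\xi>\lambda\}}\le(\xi/\lambda)^s$ for $\xi\ge0$ and
$s\ge0$, the spectral theorem gives
\begin{equation}\label{eq:tail}
\|(I-E_\lambda)h\|\le\lambda^{-s}\|\Dx^sh\|,
\qquad h\in\operatorname{Dom}(\Dx^s).
\end{equation}

The following hypotheses are those of Ref.~\cite{lu}, with the same labels.

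\begin{assumption}\leavevmode
\begin{itemize}
\item[(A1)] $\cM$ is a smooth Riemannian manifold with its volume measure.
\item[(A2)] For an integer $m\ge1$, at each point of the trajectory we have
$g_\bt\in H^m(\cM)$ and $\Dx^mg_\bt,\ \Dx^m\Dt g_\bt\in L^2(\cM)$.
\item[(A3)] The energy bounds \eqref{eq:energy} hold along the trajectory, in
reading (a), (b) or (c) as specified.
\item[(A4)] $\Gt\cL(\bt(t))$ is continuous on $[0,T]$, and $\Gt\cL$ is
$\kappa$-Lipschitz on a set of parameters of full measure.
\item[(A5)] $\Gt\cL(\bt(T))\ne0$, where $T>0$.
\end{itemize}
\end{assumption}

The gradient $\Gt\cL$ is continuous and a set of full measure is dense, so the
Lipschitz bound in (A4) holds everywhere. We use it only between points of the
trajectory.

\begin{theorem}[Unified F-principle]\label{thm:main}
Assume (A1), (A4) and (A5). Then
$c:=\min_{[0,T]}|\Gt\cL(\bt(t))|\ge e^{-\kappa T}|\Gt\cL(\bt(T))|>0$. For
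$t\in[0,T]$, $\lambda>0$ and $r,s\ge0$,
\begin{equation}\label{eq:main}
|1-R_\lambda(t)|\le\frac2c\,\|\Dx^rg_{\bt(t)}\|\,
\|\Dx^s\Gt g_{\bt(t)}\|\,\lambda^{-(r+s)}
\end{equation}
whenever the two norms are finite. In particular, if (A2) and (A3) also hold,
then Eq.~\eqref{eq:F} holds with
\[
\beta=\frac{2K\sqrt{C_1}}{c}\ \text{ in reading (a)},\qquad
\beta=\frac{2\sqrt{C_1C_2}}{c}\ \text{ in reading (b)},
\]
where $K=\max_{[0,T]}\|\Gt g_{\bt(t)}\|<\infty$.
\end{theorem}

\begin{proof}
Put $v=\dot\bt=-\Gt\cL(\bt(t))$. Since
$|v(t)-v(t')|\le\kappa|\bt(t)-\bt(t')|$, the function $v$ is Lipschitz, with
$|\dot v|\le\kappa|v|$ almost everywhere. Hence $e^{-2\kappa t}|v|^2$ is
nonincreasing, which gives the bound on $c$.

Write $g=g_{\bt(t)}$ and $Q=I-E_\lambda$. We have
$\cL-\cL_\lambda=\|Qg\|^2$, $\rd\cL/\rd t=-|v|^2$ and $\dot g=v\cdot\Gt g$. By
Cauchy--Schwarz,
\begin{equation}\label{eq:line}
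|1-R_\lambda(t)|=\frac{2\,|\langle Qg,Q\dot g\rangle|}{|v|^2}
\le\frac2c\,\|Qg\|\,\|Q\Gt g\|.
\end{equation}
Applying Eq.~\eqref{eq:tail} to each factor gives Eq.~\eqref{eq:main}.

In reading (a), take $(r,s)=(m,0)$ and use
$\|\Dx^mg\|^2=\langle\Dx^{2m}g,g\rangle\le C_1$. In reading (b), take
$r=s=m/2$.
\end{proof}

Without (A3), the choice $(r,s)=(m,0)$ still gives the rate $\lambda^{-m}$ at
each time $t$. Its constant is $2K\|\Dx^mg_{\bt(t)}\|/c$, which is finite by
(A2).

\section{F-principle for DNN and QNN}\label{supp:networks}

\begin{corollary}
Assume (A1) and (A5). Then Eq.~\eqref{eq:F} holds in each of the following
cases.
\begin{itemize}
\item[(i)] $\cM$ is compact without boundary, $\Dx$ is the Laplace--Beltrami
operator, $f_\bt(\bx)$ is smooth in $(\bt,\bx)$, and $y\in L^2(\cM)$ and the
integer $m\ge1$ are arbitrary.
\item[(ii)] $\bt\mapsto f_\bt$ is a smooth map into a finite-dimensional
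subspace $V\subset L^2(\cM)$, and (A2) holds.
\end{itemize}
\end{corollary}

\begin{proof}
In both cases $\cL$ is smooth. Its gradient is therefore Lipschitz on a ball
containing the trajectory, and Eq.~\eqref{eq:main} applies.

(i) The function $\Dx^m\Gt f_{\bt(t)}(\bx)$ is continuous on the compact set
$[0,T]\times\cM$, hence bounded. Take $(r,s)=(0,m)$.

(ii) By (A2), the errors $g_{\bt(t)}$ lie in the finite-dimensional space
$(V+\mathbb Ry)\cap\operatorname{Dom}(\Dx^m)$, on which $\Dx^m$ is bounded.
Also $\|g_{\bt(t)}\|\le\|g_{\bt(0)}\|$. Take $(r,s)=(m,0)$.
\end{proof}

Case (ii) includes QNNs on data manifolds of finite volume, such as
$\mathbb T^d$ and $\mathbb{CP}^{2^n-1}$. Let $\rho_\bx$ be the $n$-qubit input
state, given directly or prepared by an encoding circuit. Let $\mathcal C_\bt$
be the trainable channel, which is smooth in $\bt$ and may contain fixed noise.
Expanding $\rho_\bx$ in Pauli strings $P$ gives
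\[
f_\bt(\bx)=\operatorname{Tr}[O\,\mathcal C_\bt(\rho_\bx)]
=2^{-n}\sum_P\operatorname{Tr}[O\,\mathcal C_\bt(P)]\,
\operatorname{Tr}[P\rho_\bx].
\]
Thus $V$ is spanned by the $4^n$ bounded functions
$\operatorname{Tr}[P\rho_\bx]$. If classical data are re-uploaded through
finitely many Pauli rotations, one takes for $V$ the trigonometric polynomials
of degree at most the number of these rotations~\cite{schuld}.

\section{Rigorous Statement for Theorem 2}\label{supp:optimal}

We call a model $C^k$ if $\bt\mapsto g_\bt$ is a $C^k$ map into $L^2(\cM)$.

\begin{theorem}[Optimal exponent]\label{thm:optimal}
Fix an integer $m\ge1$, take (A3) in reading (c), and put
$\alpha_k=m-m/(2k)$.
\begin{itemize}
\item[(i)] For $2\le k<\infty$, every $C^k$ model satisfying (A1)--(A5) obeys
the F-principle with exponent $\alpha_k$.
\item[(ii)] For $2\le k\le\infty$, there is a two-parameter $C^k$ model on the
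circle, with $\Dx=-\partial_x^2$, that satisfies (A1)--(A5) and violates both
inequalities of Eq.~\eqref{eq:F} for every $\beta$. For finite $k$, it also
violates them with any exponent $\alpha>\alpha_k$ in place of $m$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (i)]
For $\lambda\le1$, use Eq.~\eqref{eq:main} with $r=s=0$. Let $\lambda>1$. Since
$\Gt\cL$ is $C^{k-1}$, the curves $\bt(t)$ and $u(t)=g_{\bt(t)}$ are $C^k$. Put
$w=(I-E_\lambda)u$. Then
\[
\max\|w\|\le\sqrt{C_1}\,\lambda^{-m/2},\qquad
\max\|w^{(k)}\|\le\max\|u^{(k)}\|,
\]
where the first bound follows from Eq.~\eqref{eq:tail}.

Lagrange interpolation provides weights $\gamma_i$ such that
$p'(0)=\sum_{i=0}^{k-1}\gamma_i\,p(i/k)$ for every polynomial $p$ of degree
less than $k$. Let $h\ne0$ with $t+h\in[0,T]$, and apply this identity to the
Taylor polynomial of degree $k-1$ of $\tau\mapsto w(t+h\tau)$. Taylor's
remainder estimate gives
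\[
\|\dot w(t)\|\le\Bigl(\sum_i|\gamma_i|\Bigr)
\Bigl(|h|^{-1}\max\|w\|+|h|^{k-1}\max\|w^{(k)}\|\Bigr).
\]
At least one of $h=\pm\frac T2\lambda^{-m/(2k)}$ is admissible. Hence
$\|\dot w(t)\|=O(\lambda^{-m/2+m/(2k)})$ uniformly in $t$. The equality in
Eq.~\eqref{eq:line} now yields
$|1-R_\lambda(t)|\le2c^{-2}\|w\|\,\|\dot w\|=O(\lambda^{-\alpha_k})$.
\end{proof}

\begin{proof}[Proof of (ii)]
\emph{The model.} Choose $\varphi\in C_c^\infty((1,2))$ with
$\varphi(3/2)=\varphi'(3/2)=1$, and an even $\chi\in C_c^\infty(\mathbb R)$
equal to $1$ near $0$. For $\bt=(a,b)$, set
\[
\Phi(a,b)=\chi(b)\bigl[\varphi(a)-\tfrac12b^2\varphi''(a)\bigr].
\]
This function is even in $b$. On the axis $b=0$ it satisfies $\Phi=\varphi(a)$
and $\Dt\Phi=0$.

Put $n_j=\lceil(j2^{jk})^{1/m}\rceil$ if $k<\infty$, and $n_j=2^{j^2}$ if
$k=\infty$. In both cases,
\begin{equation}\label{eq:decay}
2^{j\ell}n_j^{-m}\to0\quad(j\to\infty)
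\qquad\text{for every integer }0\le\ell\le k.
\end{equation}
The functions $e_0=(2\pi)^{-1/2}$ and $e_n=\pi^{-1/2}\cos nx$ are orthonormal,
and $\Dx e_n=n^2e_n$. Take $y=0$ and
\[
g_\bt=(a+1)e_0+z_\bt,\qquad
z_\bt=\sum_{j\ge j_0}n_j^{-m}\,\Phi(2^j\bt)\,e_{n_j}.
\]
The terms of $z_\bt$ are supported in the disjoint strips $2^{-j}<a<2^{1-j}$.
By Eq.~\eqref{eq:decay}, the series and its parameter derivatives of each order
$\ell\le k$ converge in $L^2$, uniformly in $\bt$. So $z_\bt$ is $C^k$, and it
and these derivatives are bounded. Choose $j_0\ge1$ so large that
$\bigl|\partial_a\|z_\bt\|^2\bigr|\le1$ everywhere.

\emph{The hypotheses.} The loss $\cL=(a+1)^2+\|z_\bt\|^2$ has a bounded
Hessian, which gives (A4). It is even in $b$, so the flow from $(1,0)$ stays on
the axis $b=0$. For $0\le a\le1$ we have $1\le\partial_a\cL\le5$. The flow
therefore reaches the origin at a finite time $T$, and (A5) holds. At each
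point of the trajectory, $g_\bt$ is a trigonometric polynomial, and
\[
\Dt g_\bt=0,\qquad
\langle\Dx^mg_\bt,g_\bt\rangle=\sum_{j\ge j_0}\varphi(2^ja)^2\le\max\varphi^2.
\]
This gives (A2) and (A3). The constants are absolute, and they also serve at
all orders $1,\dots,m$.

\emph{The rate.} Let $t_j$ be the time at which $a=\frac32\,2^{-j}$, and let
$\lambda_j=n_j^2/2$. Near that time,
$\cL-\cL_{\lambda_j}=n_j^{-2m}\varphi(2^ja)^2$. Therefore
\[
1-R_{\lambda_j}(t_j)=\frac{\partial_a(\cL-\cL_{\lambda_j})}{\partial_a\cL}
=\frac{2^{j+1}n_j^{-2m}}{\partial_a\cL}.
\]
By Eq.~\eqref{eq:decay}, this lies in $(0,1)$ for large $j$. The two
inequalities of Eq.~\eqref{eq:F} are then equivalent at $(t_j,\lambda_j)$, and
\[
\lambda_j^\alpha\bigl(1-R_{\lambda_j}(t_j)\bigr)
\ge\frac{2^{1-\alpha}}5\,2^j\,n_j^{2\alpha-2m}.
\]
For $\alpha=m$, the right side tends to infinity. For finite $k$ and
$\alpha=\alpha_k+\delta$ with $\delta>0$, we have $2\alpha-2m=2\delta-m/k$ and
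$n_j^{m/k}\le2^{m/k}j^{1/k}2^j$. The right side is then at least a positive
constant times $j^{-1/k}n_j^{2\delta}$, which also tends to infinity.
\end{proof}

\end{document}
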